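# Ranking random alternatives with a Choquet integral: how many are too many?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We draw $m$ alternatives independently and uniformly from $[0,1]^n$ and ask, as $n\to\infty$, up to which $m$ a Choquet integral with nondecreasing utility functions can rank them in any order. When the capacity and the utility functions are both learnt, the threshold lies between the orders $(3/2)^{n/2}$ and $(4/3)^n$. This is exponentially below the size $2^{n/2}$ at which dominance first occurs. For 2-additive capacities and one fixed nondegenerate utility function shared by all criteria, there is a sharp threshold $\kappa\, n\ln n$, where $\kappa$ is explicit and equals $4/15$ for the identity. For $k$-additive capacities ($k\ge2$ fixed) and learnt utility functions, the threshold has order $n^k$, whereas no capacity chosen in advance goes beyond $n^{3/2}\ln^2 n$.

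## 1 Introduction

The Choquet integral is a standard model in multi-criteria decision aid [11] and is also used in machine learning [8]. It has two ingredients, a capacity and one utility function per criterion. Bouyssou, Couceiro, Labreuche, Marichal and Mayag [4] argued that the two should be learnt together. They proved that, with two criteria, every ranking of a finite antichain then becomes representable [4, Proposition 1]. Thus, with two criteria, data without dominance can never contradict the model. We ask what remains of this property for typical data with many criteria, and how much each ingredient contributes.

Little seems to be known. Pirlot, Schmitz and Meyer [13] measured by simulation how often a random ranking of random alternatives is representable by an additive value function or by a 2- or 3-additive Choquet integral. For linear models, questions of this type were solved by Wendel [17] and Cover [6]. Hüllermeier and Fallah Tehrani [12] bounded the VC dimension of the Choquet integral, which concerns the most favourable alternatives and is infinite once utility functions are learnt. Timonin [15] axiomatized the model on product sets. For additive value functions, the question on antichains is closely related to the comparison of ex-ante and ex-post efficiency in social choice [7].

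Our results concern $m$ independent uniform alternatives in $[0,1]^n$ and nondecreasing utility functions. They hold with probability tending to 1 as $n\to\infty$. We focus on two aspects.

The first aspect is the unrestricted model. The alternatives form an antichain as long as $m=o(2^{n/2})$, and a capacity has $2^n-2$ parameters. Neither dominance nor a count of parameters therefore suggests a limitation in that range. We show in Section 3 that all rankings are representable when $m=o((3/2)^{n/2})$, but that a random ranking is not representable when $m\ge(4/3)^n$. So the two-criteria property fails for typical antichains, over an exponentially wide range of sizes.

The second aspect is the gain from learning both ingredients. Fix one utility function, not constant on $(0,1)$, common to all criteria and independent of $n$. We show in Section 4 that the 2-additive model then has a sharp threshold of order $n\ln n$, although it has about $n^2/2$ parameters, and we compute the constant. With learnt utility functions, the threshold of the $k$-additive model has order $n^k$ for every fixed $k\geq 2$ (see Section 5). If instead the capacity is chosen in advance, however complicated it is, the threshold is at most $n^{3/2}\ln^2n$.

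## 2 Preliminaries

### 2.1 The Choquet integral

Let $N=\{1,\dots,n\}$. A *capacity* is a nondecreasing function $\mu:2^N\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(N)=1$. If the numbers $t_0<\dots<t_J$ include all the coordinates of $z\in\mathbb R^n$, the Choquet integral of $z$ is
$$C_\mu(z)=t_0+\sum_{j=1}^J(t_j-t_{j-1})\,\mu(\{i:z_i\ge t_j\}).\tag{1}$$
A *model* is a set of functions
$$V(x)=C_\mu(u_1(x_1),\dots,u_n(x_n)),$$
where the *utility functions* $u_i:[0,1]\to\mathbb R$ are nondecreasing.

A capacity is *$k$-additive* if its Möbius transform vanishes on sets with more than $k$ elements. These capacities form a convex subset of a linear space of dimension at most $n^k$. Their integrals include $\min_{i\in T}z_i$ and $\max_{i\in T}z_i$ for $1\le|T|\le k$. The 2-additive integrals are exactly the convex combinations of the functions $z_i$, $\min(z_i,z_j)$ and $\max(z_i,z_j)$; see [11].

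### 2.2 Random alternatives

The *sample* consists of independent uniform points $x^1,\dots,x^m$ of $[0,1]^n$.

- It is *free* for a model if every weak order on it is represented by some $V$ in the model.
- It *refutes* the model if no $V$ in the model satisfies $V(x^1)<\dots<V(x^m)$.

By exchangeability, the probability of refutation is the probability that a uniformly random ranking of the sample is not representable. Deleting alternatives preserves freeness, and adding alternatives preserves refutation.

We write "w.h.p." for "with probability tending to 1 as $n\to\infty$", and we assume throughout that $n$ is large. The letter $\delta$ denotes a positive constant, independent of $n$, which may decrease from line to line. We write $P(f)$ for $\int f\,dP$, and $\|\cdot\|$ for the Euclidean norm.

We use the inequalities of Hoeffding, Bernstein, McDiarmid and Efron–Stein [3]. We also use symmetrization and contraction [3, Chapter 11] in the following form. Let $\hat P$ be the empirical law of independent draws $Y_1,\dots,Y_S$ from $P$, let $\varphi$ be $c$-Lipschitz, and let the $\epsilon_j$ be independent uniform signs. Then, for a bounded class of functions $f$ on a finite set,
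$$\mathbb E\sup_f(\hat P-P)(\varphi\circ f)\le 2c\;\mathbb E\sup_f\frac1S\sum_{j}\epsilon_jf(Y_j).\tag{2}$$

## 3 The unrestricted model: antichains that refute it

In this section all capacities and all utility functions are allowed.

**Theorem 1**

*(a) If $m=o((3/2)^{n/2})$, the sample is w.h.p. free for the unrestricted model.*

*(b) If $m\ge(4/3)^n$, the sample w.h.p. refutes the unrestricted model.*

The probability that some alternative dominates another is at most $m^22^{-n}$. Hence, for $(4/3)^n\le m=o(2^{n/2})$, the refuting sample is w.h.p. an antichain.

### 3.1 A sufficient condition for representability

Following the idea of [4, Proposition 1], we let two monotone terms vary in opposite directions. Here the terms come from two levels of the integral.

**Proof of Theorem 1(a):** Let $A_a=\{i<n:x_i^a>1/3\}$ and $B_a=\{i<n:x^a_i>2/3\}$. For $a\ne b$, draw a red arc $a\to b$ if $A_a\subseteq A_b$, and a blue arc $a\to b$ if $B_a\supseteq B_b$.

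Suppose that there is no directed cycle. Choose integers $r(a)$ that increase strictly along the arcs. Given $v\in[0,1]^m$, the assignments $f(A_a)=r(a)+v_a$ and $g(B_a)=-r(a)$ extend to nondecreasing functions on the subsets of $N\setminus\{n\}$. For such subsets $T$ and a large constant $c$, put
$$\mu(T)=g(T)-g(\emptyset),\qquad \mu(T\cup\{n\})=f(T)+c,$$
and normalize to obtain a capacity. Take $u_n=1$, and $u_i(t)=\mathbf 1_{t>1/3}+\mathbf 1_{t>2/3}$ for $i<n$. Then $V(x^a)=\mu(A_a\cup\{n\})+\mu(B_a)$ is an increasing affine function of $v_a$. So the sample is free.

It remains to exclude cycles. Inclusion is transitive, so a shortest cycle is either a monochromatic 2-cycle or alternates in colour. The first case has probability at most $m^2(5/9)^{n-1}$. For a given alternating cycle of length $2j$, each criterion $i<n$ satisfies the required inclusions with probability $9^{-j}\operatorname{tr}(H^j)$, where
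$$H=\begin{pmatrix}1&1&1\\0&1&1\\0&1&1\end{pmatrix}\begin{pmatrix}1&1&0\\1&1&0\\1&1&1\end{pmatrix}$$
is indexed by the utility values $0,1,2$. The eigenvalues of $H$ are $0$ and $3\pm2\sqrt2$, so $\operatorname{tr}(H^j)\le6^j$. The expected number of alternating cycles is thus at most $\sum_{j\ge1}(m^2(2/3)^{n-1})^j=o(1)$. ■

### 3.2 Low and high alternatives

For part (b) we select well ranked alternatives with low marks, and badly ranked alternatives with high marks. We compare the two groups at each level of (1) separately. This needs far fewer alternatives than finding one pair that is comparable at all levels.

Let $\Gamma=\{1/M,\dots,(M-1)/M\}$, and let $X,X',X''$ be independent and uniform on $\Gamma^n$. Let $P$ be the law of the coordinatewise minimum $X\wedge X'$, and $Q$ that of the maximum $X\vee X''$. Under $P$, the variable $\ln(M^nP(\{y\}))$ is a sum of $n$ independent bounded terms. As $M\to\infty$, their common mean tends to
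$$\int_0^12t\ln(2t)\,dt=\ln2-\tfrac12<0.194.$$
Fix $M$ so that this mean is below $0.194$. In this section, *negligible* means at most $e^{-\delta n}$.

By Hoeffding's inequality, the set of $y$ with $M^nP(\{y\})>e^{0.195n}$ has negligible $P$-measure. Let $P'$ be $P$ conditioned on the complement of this set, and define $Q'$ symmetrically. For $\theta\in(\Gamma\cup\{1\})^n$, write $A_\theta(y)=\{i:y_i\ge\theta_i\}$.

The next proof combines a truncation in the style of Wyner [18] with a sampling argument in the spirit of [1].

**Lemma 1** *Fix $\theta$ and let $S=\lceil e^{0.092n}\rceil$. Let $\hat P$ and $\hat Q$ be the empirical laws of two independent samples of size $S$ from $P'$ and $Q'$. Outside an event of negligible probability, every upward closed family $\mathcal U\subseteq2^N$ satisfies*
$$\sqrt{\hat P(A_\theta\in\mathcal U)}+\sqrt{\hat Q(A_\theta\notin\mathcal U)}\le1+e^{-\delta n}.$$
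*The constants do not depend on $\theta$.*

**Proof:** We replace all the measures by their images under $A_\theta$, keeping their names. Let $\pi$ be the joint law of $A=A_\theta(X\wedge X')$ and $B=A_\theta(X\vee X'')$. Its marginals are $P$ and $Q$, and $A\subseteq B$.

*Step 1: truncation.* Under $\pi$, the logarithm of the density $d\pi/d(P\otimes Q)$ is a sum of $n$ independent terms, bounded in terms of $M$. The mean $I$ of the $i$th term is the mutual information of the disjoint events $i\in A$ and $i\notin B$. Their probabilities are $a=r^2$ and $b=(1-r)^2$, where $r=\Pr(X_i\ge\theta_i)$. If $r\in\{0,1\}$, then $I=0$. Otherwise
$$I=(1-a-b)\ln(1-a-b)-(1-a)\ln(1-a)-(1-b)\ln(1-b)=\int_0^a\!\!\int_0^b\frac{ds\,dt}{1-s-t}.$$
By convexity, the average of the integrand is at most its average over the four corners. With $v=r(1-r)\le1/4$, this gives
$$I\le\frac14\Big(v^2+\frac{v(1+2v)}{2+v}+\frac v2\Big)\le\frac{17}{192}<0.09.$$

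Let $W(A,B)$ equal the density where the latter is at most $e^{0.09n}$, and $0$ elsewhere. By Hoeffding's inequality, $\pi(W=0)$ is negligible. Moreover, $W(A,B)=0$ unless $A\subseteq B$, and $(P'\otimes Q')(W^2)\le4e^{0.09n}$.

We have $Q(W(A,\cdot))\le1$ and $P(W(\cdot,B))\le1$, and only negligible parts of $P$ and $Q$ were discarded in defining $P'$ and $Q'$. Hence, for all $s,t:2^N\to[0,1]$,
$$\pi(s\otimes t)\le(P'\otimes Q')\big((s\otimes t)W\big)+e^{-\delta n}.\tag{3}$$

*Step 2: from the samples to their laws.* Let $\varepsilon=e^{-n/2000}$. For $s,t:2^N\to[0,1]$ put
$$F_s(B)=\hat P(sW(\cdot,B)),\qquad t_s=(1-F_s/\varepsilon)_+,$$
$$G_t(A)=Q'(tW(A,\cdot)),\qquad s_t=(1-G_t/\sqrt\varepsilon)_+.$$
Denote the sampled sets by $A_i$ and $B_j$. Applying (2) conditionally on the $A_i$, we get
$$\mathbb E\sup_s(\hat Q-Q')(t_s)\le\frac2\varepsilon\,\mathbb E\,\frac1S\sum_i\Big|\frac1S\sum_j\epsilon_jW(A_i,B_j)\Big|\le\frac2\varepsilon\sqrt{\frac{4e^{0.09n}}S}\le4\varepsilon.$$
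The same computation, with an integral against $Q'$ in place of the outer average, gives $\mathbb E\sup_t(\hat P-P')(s_t)\le4\varepsilon$. Both suprema are nonnegative. By Markov's inequality, both are negligible outside an event of negligible probability.

Given $\mathcal U$, let $s=\mathbf 1_{\mathcal U}$, $t=t_s$ and $s'=s_t$. Outside $\mathcal U$ we have $F_s=0$, so $\hat Q(t)\ge\hat Q(\mathcal U^c)$. Also $\hat P(sG_t)=Q'(tF_s)\le\varepsilon$, so $\hat P(s')\ge\hat P(\mathcal U)-\sqrt\varepsilon$. Finally, $P'(s'G_t)\le\sqrt\varepsilon$. Using (3), we obtain a negligible $\zeta>0$, independent of $\mathcal U$, with
$$P(s')\ge\hat P(\mathcal U)-\zeta,\qquad Q(t)\ge\hat Q(\mathcal U^c)-\zeta,\qquad\pi(s'\otimes t)\le\zeta^3.\tag{4}$$

*Step 3: the inequality for the laws.* Put $\bar s(X)=\mathbb E[s'(A)\mid X]$ and $\bar t(X)=\mathbb E[t(B)\mid X]$. Let $\alpha=\Pr(\bar s>\zeta)$ and $\alpha'=\Pr(\bar t>\zeta)$. Given $X$, the sets $A$ and $B$ are independent. Thus $\mathbb E[\bar s\,\bar t]\le\zeta^3$, and so $\alpha+\alpha'\le1+\zeta$.

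The variable $s'(A)$ is symmetric in $X$ and $X'$. The event that $\bar s(X)$ and $\bar s(X')$ both exceed $\zeta$ contributes at most $\alpha^2$ to its mean, and the complement contributes at most $2\zeta$. Hence $P(s')\le\alpha^2+2\zeta$. Likewise $Q(t)\le\alpha'^2+2\zeta$. Together with (4), this proves the lemma. ■

### 3.3 Adding up the levels

The levels in (1) may have very different weights, so the small errors of Lemma 1 cannot simply be summed. The following deterministic lemma deals with this.

**Lemma 2** *Let $K>400$. Let $f_1,\dots,f_K$ be real functions and $\hat P,\hat Q$ probability measures on a finite set. Suppose that*
$$\sqrt{\hat P(f_j>t)}+\sqrt{\hat Q(f_j\le t)}\le1+K^{-4}\quad\text{for all } j \text{ and } t.$$
*Then $\sum_jf_j(y)\le\sum_jf_j(z)$ for some $y$ in the support of $\hat P$ and some $z$ in the support of $\hat Q$.*

**Proof:** Assume the contrary. Write $F_j(t)=\hat P(f_j>t)$ and $G_j(t)=\hat Q(f_j\le t)$. The hypothesis gives
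$$1-F_j-G_j\ge2\sqrt{F_j}\,(1-\sqrt{F_j})-3K^{-4},\tag{5}$$
and the same inequality with $G_j$ on the right. Subtract a constant from each $f_j$ so that $F_j(t)\le1/4$ exactly when $t\ge0$. Then $\sqrt{G_j(t)}\le3/4$ for $t<0$.

Let $r\ge0$ be minimal such that $\hat P(f_j>r)\le K^{-5}$ and $\hat Q(f_j<-r)\le K^{-5}$ for all $j$. With probability at least $1-2K^{-4}$, a pair $(y,z)$ drawn from $\hat P\otimes\hat Q$ satisfies $f_j(y)\le r$ and $f_j(z)\ge-r$ for all $j$. Let $\tilde f_j$ be $f_j$ clipped to $[-r,r]$. For such a pair,
$$\sum_j\big(\tilde f_j(z)-\tilde f_j(y)\big)\le\sum_j\big(f_j(z)-f_j(y)\big)<0.$$
In particular $r>0$. For the other pairs, the left side is at most $2Kr$. Taking expectations gives
$$\sum_j\int_{-r}^r(1-F_j-G_j)\,dt\le4K^{-3}r.$$

By minimality of $r$, some $j$ has $F_j>K^{-5}$ on $(0,r)$ or $G_j>K^{-5}$ on $(-r,0)$. By (5), the same sum is at least $(\frac12K^{-5/2}-6K^{-3})r$. This forces $\sqrt K\le20$, a contradiction. ■

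**Proof of Theorem 1(b):** Round every coordinate of the alternatives $x^a$, $a>m/2$, up to a multiple of $1/M$. Keep a rounded point $y$ with probability $M^nP(\{y\})e^{-0.195n}$ if it lies in the support of $P'$, and discard it otherwise. Each alternative is kept with probability at least $\frac12e^{-0.195n}$, and the points kept are independent draws from $P'$. In the same way, rounding down the alternatives with $a\le m/2$ yields draws from $Q'$.

Since $\ln(4/3)>0.195+0.092$, we obtain w.h.p. enough points for $n^2$ independent batches, each with $S$ points of either kind.

Let $K=nM$. For a given sequence $\theta^1,\dots,\theta^K$, the probability that no batch satisfies the conclusion of Lemma 1 for all the $\theta^j$ is at most $(Ke^{-\delta n})^{n^2}$. There are only $M^{nK}=e^{O(n^2)}$ sequences. So w.h.p. every sequence has such a batch.

Now take any $V$ in the model. The utility functions take fewer than $K$ values on $\Gamma$ in total. By (1), the restriction of $V$ to $\Gamma^n$ is a constant plus $\sum_{j\le K}f_j$, where $f_j=c_j\,\mu(A_{\theta^j}(\cdot))$ and $c_j\ge0$. Lemma 2 applies to the batch of this sequence. It gives a point $y$ of the first kind and a point $z$ of the second kind with $V(y)\le V(z)$. They come from alternatives $x^a\le y$ and $x^b\ge z$ with $a>b$. Hence $V(x^a)\le V(x^b)$. ■

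## 4 The 2-additive model: the limitation of a fixed utility function

### 4.1 A sharp threshold

Let $u:[0,1]\to[0,1]$ be nondecreasing, not constant on $(0,1)$, and independent of $n$. We consider the model in which $u_1=\dots=u_n=u$ and $\mu$ ranges over the 2-additive capacities.

Let $Z,Z'$ be independent copies of the utility of a uniform mark. Put $p_t=\Pr(Z>t)$ and $e_t(z)=\mathbf 1_{z>t}-p_t$, and define
$$\psi^-=\int_0^1p_te_t\,dt,\qquad\psi^+=\int_0^1(1-p_t)e_t\,dt,\qquad h(z,z')=\int_0^1e_t(z)e_t(z')\,dt.$$
These functions are bounded by 1 and centred, and $\mathbb E\,h(z,Z')=0$ for every $z$. Up to additive constants,
$$\begin{aligned}\min(z,z')&=\psi^-(z)+\psi^-(z')+h(z,z'),\\ \max(z,z')&=\psi^+(z)+\psi^+(z')-h(z,z'),\\ z&=\psi^-(z)+\psi^+(z).\end{aligned}\tag{6}$$
Let $\psi$ minimize $\mathbb E\,\psi(Z)^2$ on the segment $[\psi^-,\psi^+]$, and set
$$\omega^2=\mathbb E\,\psi(Z)^2,\qquad\sigma^2=\mathbb E\,h(Z,Z')^2,\qquad\kappa(u)=\frac{\sigma^2}{2\omega^2}.$$
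The covariances $\mathbb E[e_s(Z)e_t(Z)]$ are nonnegative, and positive when $p_s,p_t\in(0,1)$. Hence $\omega,\sigma>0$.

**Theorem 2** *Fix $u$ as above and $\varepsilon>0$, and consider the 2-additive model with $u_1=\dots=u_n=u$.*

*(a) If $m\le(\kappa(u)-\varepsilon)\,n\ln n$, the sample is w.h.p. free.*

*(b) If $m\ge(\kappa(u)+\varepsilon)\,n\ln n$, the sample w.h.p. refutes the model.*

**Example 1** *For $u(t)=t$ we have $\sigma^2=\iint(\min(s,t)-st)^2\,ds\,dt=1/90$. Also $2\psi^\pm(z)=(z-\frac12)\pm(z^2-z+\frac16)$, and the two terms are orthogonal. So $\omega^2=1/48$ and $\kappa(u)=4/15$.*

*For $u(t)=\mathbf 1_{t>1-p}$ with $p\le1/2$, we have $\sigma^2=p^2(1-p)^2$ and $\omega^2=p^3(1-p)$. So $\kappa(u)=(1-p)/(2p)$. In particular, replacing the marks by pass/fail grades at the median raises the constant from $4/15$ to $1/2$.*

The idea is visible in (6): every interaction $h$ comes with main effects $\psi^\pm$, and these add up over the criteria. The sample is free as long as the most favourable interactions can cancel that sum.

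For the proof we may take $m\sim\kappa n\ln n$, with a positive constant $\kappa\neq\kappa(u)$. Put $L=\sqrt{\ln n}$ and $Z_i^a=u(x_i^a)$. Let $\psi_i,\psi_i^\pm,h_{ij}\in\mathbb R^m$ have entries $\psi(Z_i^a)$, $\psi^\pm(Z_i^a)$ and $h(Z_i^a,Z_j^a)$.

For each criterion, take an orthonormal basis of the span of $\psi^-(Z_i)$ and $\psi^+(Z_i)$. Together with the functions $h(Z_i,Z_j)/\sigma$, these form a uniformly bounded, centred, orthonormal system. Let $\Phi$ be the matrix of its values, with one row per alternative. Let $\Phi'$ have as rows the differences between rows $2b$ and $2b-1$ of $\Phi$, divided by $\sqrt2$.

**Lemma 3** *W.h.p., every vector $z$ satisfies*
$$\|\Phi z\|\le n^{o(1)}\sqrt{n+|\operatorname{supp}z|}\;\|z\|,\tag{7}$$
$$\|z\|\le n^{-1/2+o(1)}\big(\|\Phi'z\|+\|z\|_1\big).\tag{8}$$

**Proof:** We use the restricted isometry theorem ([14]; [9, Theorem 12.31]). Let $A$ contain the values of $d$ orthonormal functions, bounded by $B$, at $r$ independent points. If $r\ge CB^2s\ln^4d$, with $C$ absolute, then with probability tending to 1 as $d\to\infty$,
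$$\tfrac r2\|z\|^2\le\|Az\|^2\le\tfrac{3r}2\|z\|^2$$
for all $z$ with at most $s$ nonzero entries.

This applies to $\Phi$ and $\Phi'$ with $s=\lfloor n/\ln^4n\rfloor$. Cut the support of $z$ into blocks of size $s$, in decreasing order of absolute value, and write $z=z^0+z^1+\cdots$ accordingly. The triangle and Cauchy–Schwarz inequalities give (7). For (8), use $\sum_{j\ge1}\|z^j\|\le\|z\|_1/\sqrt s$ and $\|\Phi'z^0\|\le\|\Phi'z\|+\sum_{j\ge1}\|\Phi'z^j\|$. ■

### 4.2 Above the threshold

**Proof of Theorem 2(b):** Since $\kappa>\kappa(u)$, we can choose $\tau,\eta>0$ with $\sigma\sqrt2<\tau<2(\omega\sqrt\kappa-\eta)$. Let
$$\lambda=\frac1{\omega\sqrt{nm}}\sum_i\psi_i.$$
Its entries are independent and centred, with variance $1/m$. W.h.p. $\|\lambda\|=1+o(1)$ and $\|\lambda\|_\infty=o(n^{-1/3})$. By Kolmogorov's inequality, w.h.p. all partial sums of its entries are at most $\sqrt L$ in absolute value.

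Call a criterion $i$ *exceptional* if $\langle\lambda,\psi_i^\pm\rangle<(\omega\sqrt\kappa-\eta)L$ for one of the signs. Call a pair $ij$ *exceptional* if $|\langle\lambda,h_{ij}\rangle|>\tau L$.

To count them, separate from $\lambda$ the terms of the one or two criteria involved. Minimality of $\psi$ gives $\mathbb E[\psi\psi^\pm]\ge\omega^2$. By Hoeffding's inequality, w.h.p. the separated terms contribute between $(\omega\sqrt\kappa-o(1))L$ and $O(L)$ to each $\langle\lambda,\psi_i^\pm\rangle$, and $o(1)$ to each $\langle\lambda,h_{ij}\rangle$.

The rest of $\lambda$ is independent of the criteria involved, and obeys the same norm bounds as $\lambda$. Conditionally on it, Bernstein's inequality bounds the probability of the required deviation by $n^{-\delta}$ for a criterion, and by $n^{-\tau^2/(2\sigma^2)+o(1)}\le n^{-1-\delta}$ for a pair. So w.h.p. there are at most $n^{1-\delta}$ exceptions. The same inequality shows that w.h.p. all these scalar products are $O(L)$.

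Suppose now that $V(x^1)<\dots<V(x^m)$. Let $v\in[-1,1]^m$ have entries $V(x^a)-\int V$. By (6),
$$v=\sum_i2\phi_i\,\xi_i+\sum_{i<j}w_{ij}h_{ij},$$
where $\xi_i\in[\psi_i^-,\psi_i^+]$, $\phi_i\ge0$, $\sum\phi_i=1$ and $\sum|w_{ij}|\le1$. Thus $v=\Phi z$ with $\|z\|_1=O(1)$. The entries of $v$ increase within an interval of length 1, so $\|\Phi'z\|\le1$. Since $\omega,\sigma>0$, inequality (8) yields
$$\|\phi\|,\ \|w\|\le n^{-1/2+o(1)}.$$

By Cauchy–Schwarz, the exceptional criteria and pairs carry a total weight of at most $n^{-\delta}$. Therefore
$$\langle\lambda,v\rangle\ge\big(2(\omega\sqrt\kappa-\eta)-\tau\big)L-o(1).$$
On the other hand, summation by parts gives $|\langle\lambda,v\rangle|\le2\sqrt L$. This is a contradiction. ■

### 4.3 Below the threshold

We first show that a nonnegative and nearly regular combination of interactions can point in a prescribed direction.

**Lemma 4** *Fix $0<\tau<\sigma\sqrt2$ and an integer $R$. Let $G$ be a set of $n/R$ criteria, and let $\lambda$ be a deterministic unit vector with $\|\lambda\|_\infty\le n^{-1/3}$. W.h.p., uniformly in $\lambda$, there are weights $w_{ij}=w_{ji}\ge0$ on the pairs of $G$ such that*
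$$\sum_{j\ne i}w_{ij}=\frac2{|G|}\big(1+O(n^{-\delta})\big)\quad(i\in G),\qquad\Big\|\sum_{i<j}w_{ij}h_{ij}-\tau L\lambda\Big\|\le n^{-\delta}.$$

**Proof:** Choose $\eta>0$ with $\gamma:=1-(\frac12+\eta)\tau^2/\sigma^2>0$. Let $\beta=\tau L/\sigma^2$ and $S_{ij}=\langle\lambda,h_{ij}\rangle$. Define
$$\rho_{ij}=e^{\beta S_{ij}-\beta^2\sigma^2/2}\,\mathbf 1_{S_{ij}\le(1+\eta)\tau L}\le n^{1-\gamma},\qquad w_{ij}=\rho_{ij}\Big/\binom{|G|}2.$$

Let $v(z)=\mathbb E\,h(z,Z')^2$. Call the column $Z_i=(Z_i^a)_a$ *good* if $|\sum_a\lambda_a^2v(Z_i^a)-\sigma^2|\le n^{-1/4}$. By Hoeffding's inequality, this fails with probability at most $2\exp(-2n^{1/6})$. Since $\rho_{ij}$ and $\|h_{ij}\|$ are polynomially bounded, bad columns do not affect the estimates below.

Condition on a good $Z_i$. The entries of $h_{ij}$ are then independent and centred, and expanding their moment generating functions gives
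$$\mathbb E[e^{\beta S_{ij}}\mid Z_i]=e^{\beta^2\sigma^2/2}\big(1+O(n^{-1/5})\big).$$
Under the law tilted by $e^{\beta S_{ij}}$, these entries remain independent and bounded by 1, with means $\beta\lambda_av(Z_i^a)+O(\beta^2\lambda_a^2)$. Hence $S_{ij}$ has tilted mean $\tau L+o(1)$. By Hoeffding's inequality, it exceeds $(1+\eta)\tau L$ with tilted probability at most $n^{-\delta}$.

For every unit vector $y$, the tilted second moment of $\langle y,h_{ij}\rangle$ is $O(L^2)$. By Cauchy–Schwarz, the truncation therefore changes the tilted mean of $h_{ij}$ by $O(n^{-\delta})$ in norm. We conclude that
$$\mathbb E[\rho_{ij}\mid Z_i]=1+O(n^{-\delta}),\qquad\big\|\mathbb E[\rho_{ij}h_{ij}\mid Z_i]-(\beta\lambda_av(Z_i^a))_a\big\|=O(n^{-\delta}).\tag{9}$$

Given $Z_i$, the $\rho_{ij}$ with $j\ne i$ are independent and lie in $[0,n^{1-\gamma}]$. Bernstein's inequality and a union bound give the first claim.

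Let $U=\sum_{i<j}w_{ij}h_{ij}$. By (9), $\|\mathbb EU-\tau L\lambda\|=O(n^{-\delta})$. Terms of $U$ indexed by disjoint pairs are independent, so
$$\mathbb E\|U-\mathbb EU\|^2\le\frac4{|G|}\,\mathbb E\big\|\mathbb E[\rho_{ij}h_{ij}\mid Z_i]\big\|^2+\binom{|G|}2^{-1}\mathbb E\|\rho_{ij}h_{ij}\|^2=O\Big(\frac{L^2}n+\frac{m\,n^{1-\gamma}}{n^2}\Big).$$
Markov's inequality gives the second claim. ■

Next we show that the interactions span every direction. Let $n=4q$, and for $i,j\le q$ put
$$D_{ij}=h_{i,\,2q+j}-h_{q+i,\,2q+j}-h_{i,\,3q+j}+h_{q+i,\,3q+j}.$$

**Lemma 5** *W.h.p., every unit vector $y\in\mathbb R^m$ satisfies $\sum_{i,j}\langle y,D_{ij}\rangle^2\ge\sigma^2q^2$.*

**Proof:** Let $H=\sum_{i,j}D_{ij}D_{ij}^{\mathsf T}$. It is the Gram matrix of $m$ independent vectors of $\mathbb R^{q^2}$, each with second moment matrix $4\sigma^2I$. By McDiarmid's inequality, w.h.p. all its diagonal entries exceed $2\sigma^2q^2$.

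Let $H_0$ be the off-diagonal part of $H$. For distinct $a,b,c,d$,
$$\mathbb E[H_{ab}H_{bc}H_{cd}H_{da}]=(4\sigma^2)^4q^2.$$
For $a\ne b$ we have $\mathbb EH_{ab}^4=O(n^4)$, because a term of its expansion has mean zero unless every index $i$ and every index $j$ in it occurs at least twice. Using Hölder's inequality for the $O(m^3)$ closed walks with a repeated vertex, we get
$$\mathbb E\operatorname{tr}(H_0^4)=O(m^4n^2+m^3n^4)=o(n^8).$$
So w.h.p. $H_0$ has operator norm $o(n^2)$. ■

**Proof of Theorem 2(a):** Since $\kappa<\kappa(u)$, we can choose $\tau<\sigma\sqrt2$ and an integer $R$ with $\tau\sqrt{1-1/R}>2\omega\sqrt\kappa$. After discarding $O(1)$ criteria, we may assume that $4R$ divides $n$. Split $N$ into equal groups $G_1,\dots,G_R$.

Let $\lambda_r$ be the unit vector in the direction of $\sum_{i\notin G_r}\psi_i$. W.h.p. this sum has norm $\omega\sqrt{mn(1-1/R)}\,(1+O(n^{-1/4}))$, and $\|\lambda_r\|_\infty\le n^{-1/3}$. Since $\lambda_r$ is independent of the criteria in $G_r$, Lemma 4 applies to $G_r$ with $\lambda_r$ and with $-\lambda_r$. Also, $\|\sum_{i<j}h_{ij}\|\le n^{7/4}$ w.h.p., because the mean square of this norm is at most $mn^2$. We assume all these events, and those of Lemmas 3 and 5.

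It suffices to show that the value vectors of the functions $\min(Z_i,Z_j)$ and $\max(Z_i,Z_j)$, together with the constant vectors, generate $\mathbb R^m$ as a convex cone. Indeed, every vector is then a constant plus a nonnegative combination of these value vectors. The coefficients can be taken not all zero, and can be normalized to sum to 1.

Suppose that the cone is proper. Then some unit vector $y$ orthogonal to the constants satisfies, for all $i<j$,
$$s_{ij}^-:=\langle y,\psi_i^-+\psi_j^-+h_{ij}\rangle\ge0,\qquad s_{ij}^+:=\langle y,\psi_i^++\psi_j^+-h_{ij}\rangle\ge0.$$
Sum the $s^+_{ij}$ with the weights that Lemma 4 gives for $\lambda_r$, and the $s_{ij}^-$ with those for $-\lambda_r$. By (7), the irregularity of the sums $\sum_jw_{ij}$ contributes $O(n^{-\delta})$. For both signs we obtain
$$\tau L\langle y,\lambda_r\rangle\le\frac2{|G_r|}\sum_{i\in G_r}\langle y,\psi_i^\pm\rangle+O(n^{-\delta}).$$

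Put $\alpha^\pm=\frac1n\sum_i\langle y,\psi_i^\pm\rangle$ and $\alpha=\frac1n\sum_i\langle y,\psi_i\rangle$. Averaging over $r$ gives
$$c_n\alpha\le\min(\alpha^-,\alpha^+)+O(n^{-\delta}),\qquad c_n\to\frac{\tau\sqrt{1-1/R}}{2\omega\sqrt\kappa}>1.$$
But $\alpha$ is a convex combination of $\alpha^-$ and $\alpha^+$. Hence $\min(\alpha^-,\alpha^+)\le O(n^{-\delta})$. For the sign attaining this minimum,
$$\sum_{i<j}s_{ij}^\pm\le n(n-1)\alpha^\pm+n^{7/4}\le O(n^{2-\delta}).$$

The main effects cancel in the second differences $D_{ij}$. So each $|\langle y,D_{ij}\rangle|$ is at most the sum of the four corresponding numbers $s^\pm$, and
$$\sum_{i,j}|\langle y,D_{ij}\rangle|=O(n^{2-\delta}).$$
The terms of size at most 1 contribute $O(n^{2-\delta})$ to $\sum\langle y,D_{ij}\rangle^2$. There are $O(n^{2-\delta})$ other terms. By the transpose of (7), they contribute at most $n^{2-\delta+o(1)}$. This contradicts Lemma 5. ■

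## 5 The $k$-additive model: the gain from learning utility functions

We now allow all utility functions again.

**Theorem 3** *For every $k\ge2$ there is $c_k>0$ such that the following statements hold w.h.p.*

*(a) If $m\le c_kn^k$, the sample is free for the model with $k$-additive capacities and arbitrary utility functions.*

*(b) If $m\ge100\,n^k$, the sample refutes this model.*

*(c) Let $\mu$ be any capacity on $N$, not necessarily $k$-additive, chosen independently of the sample. If $m\ge n^{3/2}\ln^2n$, the sample refutes the model with capacity $\mu$ and arbitrary utility functions.*

### 5.1 A construction with pass/fail grades

Example 1 suggests using rare grades. We use them to single out the alternatives in successive rounds.

**Proof of Theorem 3(a):** Choose $t>0$, and then $c=c_k\in(0,1]$, so that
$$ke^{-t}+c(16kt)^k\le4^{-k-1}.$$
For $j\ge1$ put
$$M_j=cn^k4^{-k(j-1)},\qquad b_j=\lfloor2^{-j}n/(4k)\rfloor,\qquad p_j=t/b_j.$$
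We run round $j$ as long as $M_j>\sqrt n$. In these rounds $b_j\to\infty$ uniformly, and $M_j/b_j^k\le c(16k)^k$.

Round $j$ uses $k$ *upper* blocks and $k$ *lower* blocks, each made of $b_j$ new criteria. Altogether the rounds use at most $n/2$ criteria. An alternative is *active* on an upper criterion if its mark exceeds $1-p_j$, and on a lower criterion if its mark is below $p_j$.

Initially all alternatives are *pending*. Suppose that at most $M_j$ are pending at the start of round $j$. In each upper block, each pending alternative picks uniformly a criterion on which it is active, if there is one. It *succeeds* if it obtains $k$ criteria in this way and no other pending alternative is active on all of them. It fails with probability at most $ke^{-t}+M_jp_j^k\le4^{-k-1}$. So the number $Y$ of failures has mean at most $M_{j+1}/4$.

For a pending alternative $a$, let $Y_a$ count the other pending alternatives that obtain $k$ criteria on all of which $a$ is active. Then
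$$\mathbb EY_a^2\le M_jp_j^k+M_j^2(p_j^2+p_j/b_j)^k=O(1).$$
Resampling the marks and choices of $a$ in this round changes $Y$ by at most $1+Y_a+Y_a'$, where $Y'_a$ is the new value of $Y_a$. The Efron–Stein inequality gives $\operatorname{Var}Y=O(M_j)$. Hence $Y\le M_{j+1}/2$ except with probability $O(1/M_j)$.

Do the same with the lower blocks, and then remove the alternatives that succeed twice. At most $M_{j+1}$ remain pending. The error probabilities of all the rounds sum to $O(n^{-1/2})$.

At the end, at most $\sqrt n$ alternatives are pending. A last round uses $\lfloor n/4\rfloor$ new upper criteria and as many lower ones, with $p=n^{-1/2}$. On each of these criteria, a given pending alternative is the only active pending one with probability at least $p/4$. So w.h.p. each pending alternative has such a criterion of either type.

Let $u_i$ be the indicator of activity on upper criteria, and of inactivity on lower criteria. Each alternative has obtained a set $T$ of upper criteria and a set $T'$ of lower criteria, both of size at most $k$. Among the alternatives pending in its round, its indicator equals both $\min_{i\in T}u_i$ and $1-\max_{i\in T'}u_i$.

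We can thus raise or lower its value with a nonnegative coefficient, without affecting the other alternatives of its round or of later rounds. Going through the rounds backwards, we obtain any prescribed vector of values, up to a constant. The coefficients can be taken not all zero, and normalizing them gives a $k$-additive capacity. ■

These utility functions depend only on $n$ and $k$. The gain over Theorem 2 therefore comes from the freedom to choose very unbalanced scales, and does not require fitting them to the data.

### 5.2 An upper bound

Parts (b) and (c) of Theorem 3 are the cases $D\le n^k$ and $D=1$ of the next lemma. It shows that about $\sqrt{n\ln n}$ values of each utility function suffice for a counting argument. The reason is a Gaussian form of the $\sqrt n$ bound on the total influence of a monotone Boolean function, used in learning by Bshouty and Tamon [5].

**Lemma 6** *Consider a model whose capacities lie in a linear space of dimension $D$, chosen independently of the sample. If $m\ge\max(100D,\,n^{3/2}\ln^2n)$, the sample w.h.p. refutes the model.*

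**Proof:** Rank the alternatives by independent uniform scores in $[0,1]$. Label an alternative 1 if its score exceeds $1/2$, and 0 otherwise. Suppose that $V$ represents the ranking. After adding a common constant to the utility functions, the labels are given by the indicator of the upward closed set $U=\{V\ge0\}$. We show that w.h.p. no such set fits the labels.

By an increasing change of variables, assume that the marks are standard Gaussian. Let $B=2\sqrt{\ln n}$ and $s=1/(10\sqrt n)$. Take a grid from $-B$ to $B$ with step at most $s$ and $K=O(\sqrt{n\ln n})$ points. For $x\in[-B,B]^n$, let $x^-$ and $x^+$ be its roundings down and up. Define
$$E_U=\{(x,1):x^+\notin U\}\cup\{(x,0):x^-\in U\},$$
with $x$ restricted to the box. If $U$ fits the labels, then $E_U$ contains no labelled sample point.

The box has probability at least $1-2/n$. Moreover,
$$\Pr(x^+\in U,\ x^-\notin U)\le\Pr(x+s\mathbf 1\in U)-\Pr(x-s\mathbf 1\in U)\le0.08,$$
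since the total variation distance between the two shifted Gaussian laws is $\Pr(|x_1|\le s\sqrt n)$. Hence every $E_U$ has probability at least $0.4$.

The double sampling bound [2] now applies. If a class of sets of probability at least $\varepsilon$ has at most $\Pi$ traces on any $2m$ points, and $m\ge8/\varepsilon$, then $m$ independent points miss some set of the class with probability at most $2\Pi\,2^{-\varepsilon m/2}$.

To bound $\Pi$, fix one of the $(nK)!$ orderings of the utility values on the grid. By (1), the value of $V$ at a grid point is then a polynomial of degree at most 2 in $d=nK+D$ variables. By Warren's theorem ([16]; see [10]), $2m\ge d$ such polynomials have at most $(32em/d)^d$ sign patterns. The probability that the labels can be fitted is therefore at most
$$2\,(nK)!\,(32em/d)^d\,2^{-m/5}.$$
Here $\ln(nK)!=O(n^{3/2}\ln^{3/2}n)=o(m)$ and $d/m\le1/100+o(1)$. Since $\log_2(3200e)/100<1/5$, the bound tends to 0. ■

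## 6 Conclusion

With two criteria, an antichain can never refute the Choquet integral model. With many criteria, a uniform random sample of $\lceil(4/3)^n\rceil$ alternatives is w.h.p. an antichain that does refute it. The obstruction compares two large groups of alternatives level by level, and needs no dominance between individuals.

Our results also measure the advantage of simultaneous learning advocated in [4]. On uniform samples, the 2-additive model can rank freely about $\frac4{15}n\ln n$ alternatives when the marks serve as utilities. It can rank at most $n^{3/2}\ln^2n$ when the capacity is fixed, and a number of order $n^2$ when neither ingredient is fixed.

We have not determined the exact exponential rate in Theorem 1, whose base we only place between $1.22$ and $1.34$. We also do not know the best constants in Theorem 3(a) and (b), or whether the exponent $3/2$ in Theorem 3(c) can be lowered.
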